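\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{A Determinant Proof and a Correction of the Sensitivity Bound\\
for Port-Hamiltonian Deep Graph Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamiltonian dynamics are used in graph learning to keep gradients from vanishing with depth. The main theorem of Heilig et al.\ on port-Hamiltonian Deep Graph Networks states that, without driving forces, $\|\partial\x_u(T)/\partial\x_u(T-t)\|\ge1$ for every node $u$ and every sub-multiplicative norm. This derivative has two readings, and we settle both. If the other nodes keep their trajectories, it is exactly the matrix that the original proof analyzes. We prove the bound for this matrix in a few lines and in full generality: its determinant is one, so its powers cannot tend to zero. The same lines cover every set of nodes, including the whole graph. If instead the other nodes react to the perturbation, the statement is false, since the derivative can be zero on a single edge with $\tanh$ activation. For that reading we prove a sharp replacement.
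\end{abstract}

\section{Introduction}
A deep network can be viewed as a discretized differential equation, and the equation can be chosen so that signals survive many layers \citep{haber,chen}. \citet{galimberti} showed that, for Hamiltonian equations, the derivative of the final state with respect to an earlier state has norm at least one. This derivative is called the backward sensitivity matrix (BSM). \citet{heilig} carried the idea to graphs with their port-Hamiltonian Deep Graph Network (PH-DGN). Their main guarantee of long-range propagation, Theorem~2.3 of their paper, is the node-wise bound
\begin{equation}\label{eq:claim}
\left\|\frac{\partial\x_u(T)}{\partial\x_u(T-t)}\right\|\ge1
\qquad\text{for all }t\in[0,T]\text{ and all sub-multiplicative norms.}
\end{equation}

Both works proceed in three stages. They derive a backward differential equation for the BSM $\Psi$, verify the matrix identity $\Psi^\top\J\Psi=\J$, and take norms. In the graph setting, projections onto a node are carried through the first two stages. We observe that one scalar is enough:
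\[
\text{zero trace}\quad\Longrightarrow\quad\text{unit determinant}\quad\Longrightarrow\quad\text{norm at least one}.
\]
The first implication is Liouville's classical theorem, whose short proof we include.

One qualification is needed at the outset. The notation in \eqref{eq:claim} does not say what the other nodes do when $\x_u(T-t)$ is perturbed. The calculation of Heilig et al.\ is valid when they keep their trajectories. When they react, as they do in ordinary backpropagation, \emph{inequality \eqref{eq:claim} is false}, so we prove a corrected statement for that case.

This note makes four contributions: (i) a short proof of \eqref{eq:claim} for the matrix analyzed by Heilig et al., which also gives the whole-graph bound (Theorem~\ref{th:main}); (ii) a counterexample to the other reading (Theorem~\ref{th:false}); (iii) a sharp replacement for that reading (Theorem~\ref{th:repair}); and (iv) extensions of the determinant argument to driving forces, discrete layers and ReLU activations. The whole proof of (i) is Appendix~\ref{ap:main}, and it depends on none of (ii)--(iv).

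\section{Sensitivity of Port-Hamiltonian Deep Graph Networks}
Let $\mathcal G=(\V,\mathcal E)$ be a graph with $n$ nodes. Node $u$ has neighborhood $\mathcal N_u$ and state $\x_u=(\p_u,\q_u)\in\R^d$, with $d$ even. The global state $\y=(\p,\q)\in\R^{nd}$ lists all momenta and then all positions. In every even dimension we write
\[
\J=\begin{pmatrix}\mathbf 0&-\bI\\ \bI&\mathbf 0\end{pmatrix},
\qquad \J^\top=\J^{-1}=-\J .
\]
The rows of a Jacobian are indexed by outputs, and $\|\cdot\|_2$ is the spectral norm.

\paragraph{Conservative dynamics.}
Without driving forces, a PH-DGN is the system
\begin{equation}\label{eq:ode}
\dot\x_u=\J\nabla_{\x_u}H(\y),\qquad
H(\y)=\sum_{u\in\V}\mathbf 1_d^\top\,\tilde\sigma\bigl(\mathbf W\x_u+\Phi(\{\x_v\}_{v\in\mathcal N_u})+\mathbf b\bigr).
\end{equation}
Here $\tilde\sigma'=\sigma$ is the activation and $\Phi$ is an aggregation function, such as the sum aggregation $\sum_{v\in\mathcal N_u}\mathbf V\x_v$. Our lower bounds do not use the form of $H$. We take $H$ to be $C^2$, as the original proof implicitly does in using its symmetric Hessian; Appendix~\ref{ap:relu} relaxes this. Fix a reference solution $\y(\tau)$, $0\le\tau\le T$. All derivatives are evaluated along it.

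\paragraph{Two readings of the node-wise BSM.}
For a nonempty set $U\subseteq\V$, let $\z\in\R^{d|U|}$ list the momenta and then the positions of the nodes in $U$. Let $h(\z,\tau)$ be $H$ with every node $v\notin U$ set to its reference value $\x_v(\tau)$. The equations \eqref{eq:ode} for the nodes in $U$, and their sensitivity matrix, are then
\begin{equation}\label{eq:sub}
\dot\z=\J\nabla_{\z}h(\z,\tau),\qquad
\bM_U(\tau,s)=\frac{\partial\z(\tau)}{\partial\z(s)} .
\end{equation}
We call $\bM_u=\bM_{\{u\}}$ the \emph{local BSM} and $\bM_\V$ the \emph{global BSM}. We write $\bB_{uv}$ for the $d\times d$ block of $\bM_\V$ with output node $u$ and input node $v$.

The derivative in \eqref{eq:claim} can mean either $\bM_u$ or $\bB_{uu}$. Heilig et al.\ work with it through a linear differential equation, their Lemma~B.1. The unique solution of that equation is $\bM_u$, written in their transposed layout. We check this in Appendix~\ref{ap:same}.

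\paragraph{Conservation of volume gives the lower bound.}
The case $U=\{u\}$ of the following theorem is \eqref{eq:claim} for the local BSM.

\begin{theorem}\label{th:main}
For every nonempty $U\subseteq\V$, every $t\in[0,T]$ and every sub-multiplicative matrix norm,
\[
\det\bM_U(T,T-t)=1\qquad\text{and}\qquad\|\bM_U(T,T-t)\|\ge1 .
\]
The same holds for the transposed matrix.
\end{theorem}

The proof is in Appendix~\ref{ap:main}. It needs no backward equation, no projection identities and no symplectic identity. The only property of $\J$ that it uses is skew-symmetry. It therefore applies unchanged when the weights, and even the skew-symmetric matrix itself, vary continuously in time, whereas the symplectic argument assumes a constant $\J$. It also treats all norms alike. The earlier estimate $\|\Psi^\top\J\Psi\|\le\|\Psi\|^2\|\J\|$ tacitly uses $\|\Psi^\top\|\le\|\Psi\|$, which can fail, for example, in the induced $1$-norm.

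\paragraph{The diagonal block can vanish.}
The second reading fails for the activation and aggregation that Heilig et al.\ use in their experiments.

\begin{theorem}\label{th:false}
Let $\mathcal G$ be a single undirected edge, with sum aggregation, $\sigma=\tanh$, $\mathbf W=\mathbf V=\frac12\bI$ and $\mathbf b=\mathbf 0$. If $\x_2(0)=-\x_1(0)$, then
\[
\bB_{11}(T,T-t)=\cos(t/2)\,e^{t\J/2}.
\]
In particular, $\bB_{11}(T,T-\pi)=\mathbf 0$ whenever $T\ge\pi$.
\end{theorem}

Section~\ref{sec:edge} carries out the calculation. In this example the perturbation has moved entirely to the other node. A correct statement must therefore count all nodes on one side of the derivative.

\begin{theorem}\label{th:repair}
For the fully coupled system \eqref{eq:ode}, every node $u$ and every $t\in[0,T]$,
\[
\sum_{v\in\V}\|\bB_{uv}\|_2^2\ge\left\|\frac{\partial\x_u(T)}{\partial\y(T-t)}\right\|_2^2\ge1,
\qquad
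\sum_{v\in\V}\|\bB_{vu}\|_2^2\ge\left\|\frac{\partial\y(T)}{\partial\x_u(T-t)}\right\|_2^2\ge1,
\]
with the blocks evaluated at $(T,T-t)$. In the setting of Theorem~\ref{th:false}, all four inequalities are equalities for every $t$.
\end{theorem}

The proof is in Appendix~\ref{ap:repair}. These derivatives are rectangular and have no determinant, so here we do use the classical symplectic identity.

\paragraph{Adding driving forces.}
The full PH-DGN has a dampening term $D_u$ and an external force $F_u$, which we take to be $C^1$:
\begin{equation}\label{eq:port}
\dot\p_u=-\nabla_{\q_u}H-D_u(\q)\nabla_{\p_u}H+F_u(\q,\tau),\qquad
\dot\q_u=\nabla_{\p_u}H .
\end{equation}
Define $\bM_U$ as before, with the nodes outside $U$ kept on a reference solution of \eqref{eq:port}.

\begin{theorem}\label{th:port}
For the system \eqref{eq:port}, every nonempty $U\subseteq\V$, every $t\in[0,T]$ and every sub-multiplicative norm,
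\[
\|\bM_U(T,T-t)\|\ge
\exp\left(-\frac1{d|U|}\int_{T-t}^T\sum_{u\in U}\tr\bigl(D_u\nabla^2_{\p_u}H\bigr)\,\mathrm d\tau\right).
\]
\end{theorem}

The proof is in Appendix~\ref{ap:port}. The external force affects this bound only through the reference solution. Discrete layers are treated in Appendix~\ref{ap:disc}.

\section{Examples}\label{sec:examples}
We compute the diagonal block exactly, first on one edge (Section~\ref{sec:edge}), then after discretization (Section~\ref{sec:layers}), and finally on an arbitrary graph (Section~\ref{sec:any}). We use the identity $e^{\theta\J}=\cos\theta\,\bI+\sin\theta\,\J$, and the fact that $\|a\bI+b\J\|_2=|a+ib|$ for real $a,b$.

\subsection{Transfer Across One Edge}\label{sec:edge}
\textbf{Setup.}
In the setting of Theorem~\ref{th:false}, put $\mathbf c=(\x_1+\x_2)/2$ and $\mathbf r=(\x_1-\x_2)/2$. Then $H=2\,\mathbf 1_d^\top\tilde\sigma(\mathbf c)$, so $\dot\x_1=\dot\x_2=\J\tanh\mathbf c$. Equivalently,
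\[
\dot{\mathbf c}=\J\tanh\mathbf c,\qquad\dot{\mathbf r}=\mathbf 0 .
\]

\noindent\textbf{Results.}
The reference solution has $\mathbf c\equiv\mathbf 0$, and $\tanh'(0)=1$. Over a time $t$, the derivative of the flow is therefore $e^{t\J}$ on $\mathbf c$ and $\bI$ on $\mathbf r$. Since $\x_1=\mathbf c+\mathbf r$ and $\x_2=\mathbf c-\mathbf r$,
\begin{equation}\label{eq:blocks}
\begin{aligned}
\bB_{11}=\bB_{22}&=\tfrac12(e^{t\J}+\bI)=\cos(t/2)\,e^{t\J/2},\\
\bB_{12}=\bB_{21}&=\tfrac12(e^{t\J}-\bI)=\sin(t/2)\,\J e^{t\J/2}.
\end{aligned}
\end{equation}
This proves Theorem~\ref{th:false}. By continuity, $\|\bB_{11}(T,T-\pi)\|<1$ on an open set of weights and initial states, so the failure is not confined to equilibria. By contrast, the local BSM of the example is $\bM_1=e^{t\J/2}$, which attains equality in Theorem~\ref{th:main} for the spectral norm.

\subsection{Transfer in Finitely Many Layers}\label{sec:layers}
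\textbf{Setup.}
Run the same example for $L\ge2$ steps of the Symplectic Euler scheme \eqref{eq:euler}, with step size $\epsilon=2\sin(\pi/(2L))$. One such choice is $L=3$, $\epsilon=1$.

\medskip\noindent\textbf{Results.}
Again $\mathbf r$ is constant. On each momentum--position pair of coordinates of $\mathbf c$, one step has derivative
\[
\begin{pmatrix}1&-\epsilon\\ \epsilon&1-\epsilon^2\end{pmatrix}.
\]
This matrix has determinant $1$ and trace $2\cos(\pi/L)$. Its eigenvalues are $e^{\pm i\pi/L}$, so its $L$-th power is $-\bI$. Hence the coupled network has $\partial\x_1^{(L)}/\partial\x_1^{(0)}=\frac12(-\bI+\bI)=\mathbf 0$. The discrete bound of Heilig et al.\ (their Theorem~A.2) thus also fails for the diagonal block.

\subsection{Arbitrary Graphs}\label{sec:any}
\textbf{Setup.}
Take any undirected graph with adjacency matrix $\bA$, and a node $u$ with a neighbor $v\ne u$. Use sum aggregation, $\sigma=\tanh$, $\mathbf W=\mathbf V=\bI$, $\mathbf b=\mathbf 0$ and $\y\equiv\mathbf 0$.

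\medskip\noindent\textbf{Results.}
With coordinates grouped by node, the global BSM is $\exp(t(\bI+\bA)^2\otimes\J)$. Let $\sum_\lambda\lambda\mathbf P_\lambda$ be the spectral decomposition of $(\bI+\bA)^2$. The numbers $w_\lambda=(\mathbf P_\lambda)_{uu}$ are nonnegative and sum to one, and
\[
\bB_{uu}=\sum_\lambda w_\lambda e^{t\lambda\J},\qquad
\|\bB_{uu}\|_2=\Bigl|\sum_\lambda w_\lambda e^{it\lambda}\Bigr|.
\]
Since $((\bI+\bA)^2)_{vu}>0$, the $u$-th coordinate vector is not an eigenvector. So $w_\lambda,w_\mu>0$ for some $\lambda\ne\mu$, and $\|\bB_{uu}\|_2<1$ whenever $t(\lambda-\mu)\notin2\pi\mathbb Z$. The second reading of \eqref{eq:claim} therefore fails at every non-isolated node, for all $t$ outside a discrete set.

\section{Related works}
\textbf{Sensitivity of Hamiltonian networks.}
The shortest earlier proof known to us is that of \citet[Lemmas 1--2 and Theorem 1]{galimberti}. It concerns the global BSM and adapts Poincar\'e's theorem that Hamiltonian flows are symplectic. \citet{heilig} adapt it in turn to a single node, and \citet{tapley} applies it to symplectic networks. \citet[Theorem 2]{hoang} state the bound for graph simulators, following Heilig et al. Read for the full state, their statement is the case $U=\V$ above. Heilig et al.\ also show that their vector field has zero divergence (their Theorem~2.2), but do not use this to bound the BSM. Our proof shows that it suffices.

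\medskip\noindent\textbf{Volume preservation.}
Liouville's theorem and its counterpart for the Symplectic Euler scheme are textbook results \citep{arnold,hairer}. The underlying formula for the determinant is familiar in deep learning from continuous normalizing flows \citep{chen}. The idea that preserving volume keeps gradients from vanishing in all directions at once appears in \citet{macdonald}. We claim none of these ingredients as new. Our contribution is to use them to shorten the proof of \eqref{eq:claim}, and to determine for which matrix it holds.

\medskip\noindent\textbf{Subsystems and state transfer.}
The mechanism in Section~\ref{sec:examples} is the beating of coupled oscillators, known for quantum walks as perfect state transfer \citep{godsil}. Theorem~\ref{th:repair} is a norm version of known constraints on symplectic matrices. For $d=2$, \citet{maruskin} note that the determinants of the blocks in a block column sum to one. \citet{abbondandolo} bound the volume of projections of linear symplectic images of balls. We are not aware of an earlier report that \eqref{eq:claim} fails for the diagonal block.

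\section{Conclusions}
The lower bound on the local and global BSM of a conservative PH-DGN follows from a vanishing trace. The same argument gives an explicit bound in the presence of dampening. The node-to-itself derivative of the coupled network has no positive lower bound, because a perturbation can leave its node entirely. What survives is that each node influences the graph, and is influenced by it, with sensitivity at least one. None of these results bounds from below the sensitivity between a prescribed pair of distant nodes, and none bears on the benchmark results of Heilig et al.

\appendix
\section{Additional Details of the Sensitivity Analysis}

\subsection{The Matrix in the Original Proof}\label{ap:same}
Let $\bS_{uu}(\tau)=\nabla^2_{\x_u}H(\y(\tau))$. Lemma~B.1 of \citet{heilig} describes their matrix $\Psi(t)$ by a linear equation with coefficient $L_u(\nabla^2H)\J^\top L_u^\top$, where $L_u$ selects the coordinates of node $u$. This coefficient equals $\bS_{uu}\J^\top$, so the equation reads
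\begin{equation}\label{eq:theirs}
\Psi'(t)=\bS_{uu}(T-t)\,\J^\top\,\Psi(t),\qquad\Psi(0)=\bI .
\end{equation}
The rest of their proof uses only \eqref{eq:theirs}.

The local BSM satisfies $\partial_s\bM_u(s,0)=\J\bS_{uu}(s)\bM_u(s,0)$ and $\bM_u(T,s)=\bM_u(T,0)\bM_u(s,0)^{-1}$. Hence $\partial_s\bM_u(T,s)=-\bM_u(T,s)\J\bS_{uu}(s)$. Setting $s=T-t$ and transposing shows that $\bM_u(T,T-t)^\top$ solves \eqref{eq:theirs}. By uniqueness it equals $\Psi(t)$, so Theorem~\ref{th:main} bounds exactly the matrix of the original proof.

The diagonal block need not solve \eqref{eq:theirs}. Its chain rule is
\[
\bB_{uu}(T,s)=\sum_{v\in\V}\bB_{uv}(T,\tau)\,\bB_{vu}(\tau,s),
\]
whereas the chain rule in the proof of their Lemma~B.1 has only the term $v=u$. That one-term rule is correct for $\bM_u$. For $\bB_{uu}$ it omits the signals that leave $u$ and return.

\subsection{Discretization}\label{ap:disc}
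A layer of the conservative network is one Symplectic Euler step $(\p,\q)\mapsto(\p',\q')$, where
\begin{equation}\label{eq:euler}
\p'=\p-\epsilon\nabla_\q H(\p',\q),\qquad\q'=\q+\epsilon\nabla_\p H(\p',\q).
\end{equation}
Given a nonempty $U\subseteq\V$, keep all iterates of the nodes outside $U$ at their reference values, and let $\z^{(\ell)}$ be the state of $U$ at layer $\ell$. We assume that each step $\z^{(\ell)}\mapsto\z^{(\ell+1)}$ is differentiable. This is automatic in the explicit scheme that Heilig et al.\ implement, where $H$ is a function of $\p$ plus a function of $\q$.

\begin{theorem}\label{th:disc}
For $0\le\ell\le L$, the matrix $\partial\z^{(L)}/\partial\z^{(L-\ell)}$ has determinant one, and every sub-multiplicative norm of it is at least one.
\end{theorem}

The proof is in Appendix~\ref{ap:discproof}.

\subsection{Non-Smooth Activations}\label{ap:relu}
With ReLU activation and linear aggregation, $\nabla H$ is Lipschitz but the Hessian may not exist. The bound still holds whenever its left-hand side is defined.

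\begin{theorem}\label{th:relu}
Suppose only that $H$ has a locally Lipschitz gradient. If the flow of \eqref{eq:sub} from time $T-t$ to time $T$ is differentiable at the reference state, then $\|\bM_U(T,T-t)\|\ge1$ for every sub-multiplicative norm.
\end{theorem}

The proof is in Appendix~\ref{ap:reluproof}.

\section{Proofs of the Statements}
Like the earlier proofs, we use differentiability with respect to initial data \citep[Chapter V, Theorem 3.1]{hartman}. If $f(\z,\tau)$ and $\partial f/\partial\z$ are continuous, then along a solution of $\dot\z=f(\z,\tau)$ the derivative $\bM(\tau)=\partial\z(\tau)/\partial\z(s)$ exists and satisfies $\dot\bM=(\partial f/\partial\z)\bM$ with $\bM(s)=\bI$.

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}
\begin{proof}
The matrix $\bM(\tau)=\bM_U(\tau,T-t)$ starts at $\bI$ and satisfies $\dot\bM=\J\bS\bM$, where $\bS=\nabla_\z^2h$. Since $\J$ is skew-symmetric and $\bS$ is symmetric, $\tr(\J\bS)=0$. From $\bM(\tau+\delta)=(\bI+\delta\J\bS)\bM(\tau)+o(\delta)$ we get
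\begin{equation}\label{eq:liouville}
\det\bM(\tau+\delta)=\bigl(1+\delta\tr(\J\bS)\bigr)\det\bM(\tau)+o(\delta).
\end{equation}
So $\det\bM$ has derivative zero, and $\det\bM(T)=1$.

If $\|\bM(T)\|<1$, then $\|\bM(T)^k\|\le\|\bM(T)\|^k\to0$, so $\bM(T)^k\to\mathbf 0$. This is impossible, because every power has determinant one. The same applies to the transpose.
\end{proof}

\subsection{Proof of Theorem~\ref{th:repair}}\label{ap:repair}
\begin{proof}
Let $\bM(\tau)=\bM_\V(\tau,T-t)$ and $\bS=\nabla^2H$. Poincar\'e's calculation gives
\[
\frac{\mathrm d}{\mathrm d\tau}\bM^\top\J\bM=\bM^\top(\bS\J^\top\J+\J\J\bS)\bM=\bM^\top(\bS-\bS)\bM=\mathbf 0 .
\]
Thus $\bM^\top\J\bM=\J$. It follows that $\bM^{-1}=\J^{-1}\bM^\top\J$, and so $\bM\J\bM^\top=\J$ as well.

Let $L_u$ select the coordinates of node $u$, so that $L_u\J L_u^\top$ is the $d\times d$ matrix $\J$. The two derivatives in the theorem are $\bR=L_u\bM(T)$ and $\bC=\bM(T)L_u^\top$. They satisfy $\bR\J\bR^\top=\bC^\top\J\bC=\J$. Taking spectral norms gives $\|\bR\|_2^2\ge1$ and $\|\bC\|_2^2\ge1$.

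The other two inequalities follow from the triangle inequality applied to
\[
\bR\bR^\top=\sum_v\bB_{uv}\bB_{uv}^\top,\qquad\bC^\top\bC=\sum_v\bB_{vu}^\top\bB_{vu}.
\]
For the blocks \eqref{eq:blocks}, both sums of squared norms equal $\cos^2(t/2)+\sin^2(t/2)=1$, which forces equality throughout.
\end{proof}

\subsection{Proof of Theorem~\ref{th:port}}\label{ap:port}
\begin{proof}
The added terms occur only in the equations for $\dot\p_u$, and neither $D_u$ nor $F_u$ depends on $\p$. The Jacobian of the vector field on $U$ therefore has trace $-\gamma(\tau)$, where $\gamma=\sum_{u\in U}\tr(D_u\nabla^2_{\p_u}H)$. The expansion \eqref{eq:liouville}, with this Jacobian in place of $\J\bS$, gives $(\det\bM)'=-\gamma\det\bM$. Hence
\[
\det\bM(T)=\exp\Bigl(-\int_{T-t}^T\gamma\,\mathrm d\tau\Bigr).
\]
Put $a=(\det\bM(T))^{1/(d|U|)}$. The matrix $\bM(T)/a$ has determinant one, so its norm is at least one by the second paragraph of Appendix~\ref{ap:main}.
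\end{proof}

\subsection{Proof of Theorem~\ref{th:disc}}\label{ap:discproof}
\begin{proof}
Write $(\p,\q)$ for the coordinates of $U$. Each step has the form \eqref{eq:euler} with some $C^2$ function $h(\p',\q)$ in place of $H$. Its input and output are the following functions of $\mathbf w=(\p',\q)$:
\[
\alpha(\mathbf w)=(\p'+\epsilon\nabla_\q h,\ \q),\qquad
\beta(\mathbf w)=(\p',\ \q+\epsilon\nabla_{\p'}h).
\]
With $\bC=\partial(\nabla_\q h)/\partial\p'$, their Jacobians are
\[
\alpha'=\begin{pmatrix}\bI+\epsilon\bC&*\\ \mathbf 0&\bI\end{pmatrix},\qquad
\beta'=\begin{pmatrix}\bI&\mathbf 0\\ {*}&\bI+\epsilon\bC^\top\end{pmatrix},
\]
and these have equal determinants. Let $\mathbf G=\partial\mathbf w/\partial(\p,\q)$. Then $\alpha'\mathbf G=\bI$, so the Jacobian $\beta'\mathbf G$ of the step has determinant one. The same is true of a composition of steps. The second paragraph of Appendix~\ref{ap:main} gives the norm bound.
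\end{proof}

\subsection{Proof of Theorem~\ref{th:relu}}\label{ap:reluproof}
\begin{proof}
Let $\varphi$ be the flow, $\z_0$ the reference state at time $T-t$, and $\bM$ the derivative of $\varphi$ at $\z_0$. Let $K$ be the closed unit ball and $K_r=\z_0+rK$, with $r$ small enough that $\varphi$ is defined on a neighborhood of $K_r$.

Mollify $H$ to obtain smooth functions $H_j$ with $\nabla H_j\to\nabla H$ locally uniformly. By Gronwall's inequality, the corresponding flows $\varphi_j$ are defined on $K_r$ for large $j$ and converge to $\varphi$ uniformly there. Each $\varphi_j$ is injective and has unit Jacobian determinant by the calculation in Appendix~\ref{ap:main}. So $\vol\varphi_j(K_r)=\vol K_r$. Every neighborhood of the compact set $\varphi(K_r)$ contains $\varphi_j(K_r)$ for large $j$, whence $\vol\varphi(K_r)\ge\vol K_r$.

For any $\eta>0$ and all small $r$, differentiability gives $\varphi(K_r)\subseteq\varphi(\z_0)+r(\bM K+\eta K)$. Thus $\vol K\le\vol(\bM K+\eta K)$, and letting $\eta\to0$ yields $|\det\bM|\ge1$. The powers of $\bM$ therefore cannot tend to zero, and $\|\bM\|\ge1$.
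\end{proof}

\end{document}
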